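# Bandits with Concave Aggregated Reward and Limited Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with concave aggregated reward (BCAR), an agent sees only the increments of an unknown concave function of the sum of hidden arm values. The existing lower bound uses a linear function, so it does not show whether the unknown curvature has a price. We show that it has one when switches between arms are limited. Suppose there are $K$ arms, $T\ge K$ rounds and at most $S$ switches, and the best mean is at least a known constant. For $S\ge CK\log^2T$, the minimax ratio of regret to OPT is $\tilde\Theta(\sqrt{K/T}+T^{-1/3}\sqrt{K/S})$. Thus, for fixed $K$, the rate $\tilde O(T^{-1/2})$ takes $\tilde\Theta(T^{1/3})$ switches, whereas $O(\log\log T)$ suffice when the function is known. If $K$ is fixed and all means are at least a known constant, we determine the rate for every budget, up to logarithmic factors. For constant $S$ it is $\tilde\Theta(T^{-(3^q-1)/(3^{q+1}-1)})$, where $q=\lfloor (S-1)/(K-1)\rfloor$.

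## 1 Introduction

Yu *et al.* [2024] introduced BCAR to model diminishing marginal utility in a Multi-Armed Bandit (MAB). Each pull adds a hidden value to a running total, and the agent observes the resulting increase of an unknown concave function $f$. They state a regret of $\tilde O((K/T)^{1/3})\mathrm{OPT}$ in general, and of $\tilde O(\sqrt{K/T})\mathrm{OPT}$ when the best mean has a known constant lower bound. The latter matches their lower bound, which comes from $f(x)=x$. One might conclude that not knowing $f$ costs nothing.

However, both of their algorithms change arms in every round until one arm remains. In their motivating application, the advertiser would replace the advertisement every day. A stochastic MAB can be solved almost optimally with $O(K\log\log T)$ switches [Cesa-Bianchi *et al.*, 2013], so it is natural to expect a similar improvement for BCAR. We prove that this is impossible, and we find how much improvement is possible.

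**Challenges.** (1) Endogenous trend: the slope of $f$ changes with a hidden total that the agent's own actions determine, whereas earlier switching lower bounds use a trend indexed by time. (2) Monotone trend: the slope can only fall, and it can fall only by a bounded factor if late mistakes are to matter. (3) Abrupt drops: one drop of the slope can imitate a difference between arms, so averaging comparisons does not suffice for an upper bound.

**Contributions.** Throughout, the best mean is at least a known constant.

1. We prove two lower bounds that come from the curvature of $f$ (Theorems 1 and 2). They hold for randomized algorithms, even when all slopes lie in $[1/e,1]$. In particular, polylogarithmically many switches cannot improve the exponent $1/3$.
2. We give an algorithm that matches Theorem 1 up to a factor $\log^{4/3}T$ whenever $S\ge CK\log^2T$ (Theorem 3).
3. For fixed $K$, and with all means bounded below by a known constant, we give an algorithm that matches Theorem 2 for the remaining budgets, up to logarithmic factors (Theorem 4).

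| Switches $S$ | Attainable with known $f$ | Minimax with unknown $f$ (this paper) |
|---|---|---|
| $2$ | $T^{-1/3}$ | $T^{-1/4}$ |
| $3$ | $T^{-3/7}$ | $T^{-4/13}$ |
| $\log T$ | $T^{-1/2}$ | $T^{-1/3}$ |
| $T^\alpha$, $0<\alpha\le 1/3$ | $T^{-1/2}$ | $T^{-1/3-\alpha/2}$ |

Table 1: Regret divided by OPT, up to logarithms, for two arms with means bounded below. The middle column follows by inverting $f$ and applying [Simchi-Levi and Xu, 2023].

## 2 Problem Formulation and Preliminaries

There are $K\ge2$ arms and $T\ge\max\{K,3\}$ rounds. Arm $a$ generates independent values from a distribution on $(0,1]$ with mean $\mu_a$. The arm $a^*$ has the largest mean $\mu^*$. The function $f:[0,\infty)\to[0,\infty)$ is unknown, strictly increasing and concave, with right derivative $f'$. In round $t$:

- The agent picks an arm $a_t$, which generates a hidden value $v_t$. The *position* becomes $X_t=v_1+\dots+v_t$.
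- The agent observes the reward $r_t=f(X_t)-f(X_{t-1})$.

A *switch* is a round $t\ge2$ with $a_t\ne a_{t-1}$. The agent may randomize and may make at most $S\ge1$ switches on any run.

**Regret.** As in [Yu *et al.*, 2024], OPT is the largest value of $\mathbb E f(X_T)$ over fixed action sequences. The *relative regret* is $1-\mathbb Ef(X_T)/\mathrm{OPT}$.

Fix a known constant $\sigma>1$. Let $\rho(S)$ be the minimax relative regret over instances with $\mu^*\ge1/\sigma$, which is their parametric case. Call an instance *balanced* if all its means are at least $1/\sigma$. Let $\rho_{\rm bal}(S)\le\rho(S)$ be the minimax value over balanced instances.

Write $L=\log T$. The positive constants $c,C$ depend only on $\sigma$. The algorithms use a constant $M$, chosen large enough in terms of $\sigma$. In the proofs, $C$ does not depend on $M$ until we say that $M$ is fixed. We also put

$$q=\Big\lfloor\frac{S-1}{K-1}\Big\rfloor,\qquad \beta_q=\frac{3^q-1}{3^{q+1}-1},\qquad R=T^{1-\beta_q},\qquad \epsilon_j=R^{-(1-3^{-j})/2}.$$

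The sequence $\epsilon_j$ decreases and satisfies

$$\epsilon_0=1,\qquad \epsilon_j^3=\epsilon_{j-1}/R,\qquad \epsilon_q=R/T,\qquad \epsilon_j^2\ge1/R.\tag{1}$$

Both upper bounds use the next two lemmas. Let $\nu$ be the measure on $(1,\infty)$ with $\nu(x,y]=\log f'(x)-\log f'(y)$ for $1\le x\le y$. Call $f$ *tame* if $\nu$ has total mass at most $2L$. Call $\mathbb E\sum_t(\mu^*-\mu_{a_t})$ the *value regret*.

**Lemma 1.** *Fix arms with $\mu^*\ge1/\sigma$. If an algorithm has value regret at most $\mathcal V$ for every tame $f$, then its relative regret is at most $\sigma(\mathcal V+2\sqrt T)/T$ for every $f$.*

*Proof.* Put $n=\mu^*T$. We may assume $n\ge1$, since otherwise the bound exceeds one. Jensen's inequality gives $\mathrm{OPT}\le f(n)$. Let $s=f(n)/T^2$ and $z=\inf\{x>0:f'(x)<s\}$. Whenever $X_T>z$, we have $f(X_T)\ge f(n)-sn\ge(1-1/T)f(n)$. This settles the case $z=0$.

Otherwise let $\tilde f$ equal $f$ on $[0,z]$ and have slope $s$ afterwards. Then $\tilde f'=\max\{f',s\}$ and $\tilde f'(1)\le f(n)$, so $\tilde f$ is tame. Run the algorithm on $f$ and $\tilde f$ with the same randomness, and let $\tilde X_T$ be the final position under $\tilde f$. If $X_T\le z$, the runs coincide, and concavity gives $f(X_T)\ge f(n)\min\{1,\tilde X_T/n\}$. In all cases, therefore,

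$$1-f(X_T)/f(n)\le 1/T+(n-\tilde X_T)^+/n.$$

Finally, $\mathbb E(n-\tilde X_T)^+\le\mathcal V+\sqrt T$ by the variance bound for the martingale $\sum_t(v_t-\mu_{a_t})$. □

**Lemma 2.** *Let $x=Z_0\le\dots\le Z_n$ have independent increments in $[0,B]$ with means at least $\gamma B$. Let $\tau$ be independent and uniform on $\{0,\dots,n-1\}$. For $\alpha,\alpha'\ge0$,*

$$\mathbb E\,\nu(Z_\tau-\alpha,Z_\tau+\alpha']\le\frac{\alpha+\alpha'+B}{\gamma Bn}\;\nu\big(x-\alpha,\;x+(n-1)B+\alpha'\big].$$

*Proof.* Every interval $I$ satisfies $\sum_{k<n}\mathbf 1\{Z_k\in I\}(Z_{k+1}-Z_k)\le|I|+B$. Taking expectations gives $\mathbb P(Z_\tau\in I)\le(|I|+B)/(\gamma Bn)$. Apply this to $I=[z-\alpha',z+\alpha)$ and integrate against $\nu(dz)$. □

## 3 Lower Bounds

**Key idea.** We randomize $f^{-1}$ instead of $f$. The trend then becomes a function of the cumulative reward, which the agent observes. The logarithm of the slope takes about $T^{1/3}$ random steps of size about $T^{-1/3}$, spaced $T^{2/3}$ apart. One step can absorb a small difference between arms. Hence a switch is worth only about $T^{2/3}$ samples, however long the agent stays afterwards.

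Fix a density $p$ whose support is a compact subinterval of $(1/\sigma,1)$ and whose square root is Lipschitz on $\mathbb R$. Fix $\Delta_0\in(0,1)$ with $e^{\pm\Delta_0}\operatorname{supp}p\subset[1/\sigma,1]$.

Take positive integers $n_1\le\dots\le n_N$, and put $y_0=0$ and $y_i=y_{i-1}+n_i^2$. We require

$$\sum_i 1/n_i\le1,\qquad y_{N-1}\ge T.\tag{2}$$

Call $[y_{i-1},y_i)$ *cell $i$*. Let $W_1=0$ and $W_{i+1}=W_i+\xi_i/n_i$, with independent $\xi_i\sim p$. Define $f^{-1}(0)=0$, and give $f^{-1}$ slope $e^{W_i}$ on cell $i$, extending the last piece to infinity. Then $f$ is concave with slopes in $[1/e,1]$. It is drawn before the game starts.

Let $V_t\sim p$ be independent. Under $\mathbb P_0$, every arm generates $v_t=V_t$. Under $\mathbb P_{a,\Delta}$, where $|\Delta|\le\Delta_0$, arm $a$ generates $e^\Delta V_t$ instead. These instances are balanced, and all rewards lie in $[1/(e\sigma),1]$.

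Compare the agent with a best arm that uses the same $V_t$. Since $f'\ge1/e$ and $\mathrm{OPT}\le T$, the relative regret averaged over $f$ is at least

$$\frac{c|\Delta|}{T}\,\mathbb E_{a,\Delta}[\text{number of suboptimal pulls}].\tag{3}$$

**Definition 1.** *Round $s$ is an $a$-change if exactly one of $a_{s-1},a_s$ equals $a$, where $a_0$ is not an arm. Let $\ell(s)$ be the length of the cell following the one that contains $s-1$. The $a$-weight of $(a_1,\dots,a_t)$ is the sum of $\ell(s)$ over its $a$-changes $s<t$.*

**Lemma 3.** *Let $\mathcal A$ be a set of finite action sequences, each of $a$-weight at most $J$. Let $A$ be the event that the agent's actions begin with a member of $\mathcal A$. Then*

$$|\mathbb P_{a,\Delta}(A)-\mathbb P_0(A)|\le C|\Delta|\sqrt J.$$

*Proof.* We compare $\mathbb P_{a,d}$ for $d\in\{0,\Delta\}$. Say that round $t$ *starts in* the cell containing $f(X_{t-1})$. No cell is skipped, and at most $Cn_i^2$ rounds start in cell $i$. Let $\chi_i$ indicate that $a$ is played in the first round starting in cell $i$, and let $\chi_0=0$. Put $\widetilde W_i=W_i-d\chi_{i-1}$.

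Form a transcript that begins with the agent's random seed. For each round it lists the action, then $\widetilde W_{i+1}$ if this is the first round starting in cell $i$, and then the reward. Given the preceding transcript, an action has the same law for both values of $d$. We bound the conditional squared Hellinger distance $1-\int\sqrt{dP\,dQ}$ of each other entry, and call it the entry's *cost*.

*Slope entries.* When $\widetilde W_{i+1}$ is listed, $\xi_i$ is independent of the preceding transcript, and

$$\widetilde W_{i+1}-\widetilde W_i=\xi_i/n_i-d(\chi_i-\chi_{i-1}).$$

The cost is zero if $\chi_i=\chi_{i-1}$. Otherwise it is at most $Cn_i^2\Delta^2$, because $\sqrt p$ is Lipschitz with compact support.

*Reward entries.* Suppose round $t$ starts at cumulative reward $y$ in cell $i$. It ends in cell $i$ or $i+1$. Hence $r_t=\phi_d^{-1}(V_t)$, where

$$\phi_d(r)=\int_y^{y+r}\exp\Big(\widetilde W(u)+d\big(\chi(u)-\mathbf 1\{a_t=a\}\big)\Big)du.$$

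Here $(\widetilde W(u),\chi(u))$ equals $(\widetilde W_i,\chi_{i-1})$ for $u<y_i$, and $(\widetilde W_{i+1},\chi_i)$ otherwise. The cost is zero if $\chi_{i-1}=\chi_i=\mathbf 1\{a_t=a\}$.

In general, $\phi=\phi_\Delta\circ\phi_0^{-1}$ satisfies $\phi(0)=0$ and $|\log\phi'|\le|\Delta|$. After the substitution $x=\phi_0(r)$, the two densities are $p(x)$ and $p(\phi(x))\phi'(x)$. Both vanish outside $[0,e]$, and their square roots differ by at most $C|\Delta|$. So the cost is at most $C\Delta^2$.

*Total cost.* The rounds starting in cell $i$ cost at most $Cn_i^2\Delta^2$ together. They cost nothing until an $a$-change has occurred in a round starting in cell $i-1$ or $i$. Since $f(X_{s-1})\le s-1$, the cost through round $t$ is at most $C\Delta^2$ times the sum of $\ell(s)$ over $a$-changes $s\le t$.

Stop the transcript immediately after the first action that makes this sum exceed $J$. The stopped transcript determines $A$. Its total cost is at most $\kappa=C\Delta^2J$ on every history possible under both laws. Backward induction, using $(1-u)(1-v)\ge1-u-v$ for $u,v\ge0$, shows that the affinity $\int\sqrt{dP\,dQ}$ of the stopped transcripts is at least $1-\kappa$. Their total variation distance is therefore at most $\sqrt{2\kappa}$. □

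**Theorem 1.** *For every $S\ge1$,*

$$\rho_{\rm bal}(S)\ge c\min\Big\{1,\ \sqrt{K/T}+T^{-1/3}\sqrt{K/S}\Big\}.$$

*Proof.* For $T\ge K$, every bandit algorithm has pseudo-regret at least $c\sqrt{KT}$ on some Bernoulli instance [Auer *et al.*, 2002]. Mapping $\{0,1\}$ to $\{1/\sigma,1\}$ and taking $f(x)=x$ gives the first term.

For the second, let $n=\lceil(2T)^{1/3}\rceil$ and use $n$ cells with $n_i=n$. Then (2) holds. Let $A_a$ be the event that $a$ is played at most $T/2$ times and there are at most $12S/K$ $a$-changes.

On every run, the number of changes summed over arms is at most $2S+1\le3S$, and at most one arm is played more than $T/2$ times. So at least $K-1-K/4\ge K/4$ of these events occur. Some arm thus has $\mathbb P_0(A_a)\ge1/4$.

Apply Lemma 3 with $J=12Sn^2/K$ and $\Delta=\min\{\Delta_0,c/\sqrt J\}$. It gives $\mathbb P_{a,\Delta}(A_a)\ge1/8$. On $A_a$ at least $T/2$ pulls are suboptimal, and (3) completes the proof. □

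A very small budget also forces the agent to act on early, inaccurate comparisons. The next proof combines Lemma 3 with a counting argument adapted from Simchi-Levi and Xu [2023].

**Theorem 2.** *For every $S\ge1$,*

$$\rho_{\rm bal}(S)\ge cK^{-3}(q+1)^{-5}\,T^{-\beta_q}.$$

*Proof.* Put $t_0=1$ and $t_{j+1}=t_j+\lfloor R/(2(q+1)\epsilon_j)\rfloor$ for $0\le j\le q$. By (1), $t_j-1\le\epsilon_j^{-3}/2$ for all $j\le q+1$, and $\epsilon_{q+1}^{-3}=T$.

Use $q+2$ consecutive groups of cells. Group $j\in\{0,\dots,q+1\}$ has $k_j=\lceil1/\epsilon_j\rceil+1$ cells, each with $n_i=(q+2)k_j$. Its first $k_j-1$ cells have total length above $\epsilon_j^{-3}$. Hence (2) holds, and

$$\ell(s)\le9(q+2)^2\epsilon_j^{-2}\qquad\text{for }s\le t_j.$$

Consider the following $K(q+2)$ events.

- $A_{a,j}$, for $0\le j\le q$: arm $a$ is not played in $[t_j,t_{j+1}]$.
- $A'_a$: the $S$-th switch goes to $a$ in a round $t\in(t_q,t_{q+1}]$, and $a$ is not played in $[t_q,t)$.

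One of them always occurs. Indeed, if no $A_{a,j}$ occurs, each of the $q+1$ intervals $(t_j,t_{j+1}]$ contains at least $K-1$ switches. Since $S\le(q+1)(K-1)$, each contains exactly $K-1$ and the budget is exhausted. Every switch in the last interval then goes to an arm not yet played in $[t_q,t_{q+1}]$, so some $A'_a$ occurs.

Choose an event with $\mathbb P_0$-probability at least $1/(K(q+2))$, and put $j=q$ if it is $A'_a$. There are at most $S+1\le K(q+2)$ $a$-changes, and those counted in the weight occur by round $t_j$. So Lemma 3 applies with $J=9K(q+2)^3\epsilon_j^{-2}$. For

$$|\Delta|=c\,\epsilon_jK^{-3/2}(q+2)^{-5/2},$$

the event has $\mathbb P_{a,\Delta}$-probability at least $1/(2K(q+2))$.

For $A_{a,j}$ take $\Delta>0$, so that every pull in $[t_j,t_{j+1}]$ is suboptimal. For $A'_a$ take $\Delta<0$, so that the agent must keep a suboptimal arm for at least $T/2=R/(2\epsilon_q)$ rounds. Either way, at least $R/(2(q+1)\epsilon_j)$ pulls are suboptimal. Now apply (3) and $R/T=T^{-\beta_q}$. □

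## 4 Large-Budget Case

This section assumes only $\mu^*\ge1/\sigma$. Put $\gamma=1/(32\sigma^2)$.

**Key idea.** Exchanging two adjacent blocks of pulls does not change their total hidden value. Playing them in random order therefore cancels the leading effect of curvature. Clipping limits the damage from a drop of the slope, and random placement makes such drops rare.

**Definition 2.** *Let $0<\delta\le\eta\le\sqrt\delta$ and $h=\lceil M^2/\eta^2\rceil$. A probe of arm $a$ against a reference arm $b$ consists of three blocks of $h$ pulls. The first uses $b$ and earns total reward $Y_0$. The other two use $a$ and $b$ in uniformly random order, and earn $Y_a$ and $Y_b$. The score is $\psi((Y_a-Y_b)/Y_0)$, where $\psi$ clips to $[-M\eta,M\eta]$.*

We use the following bound of Goldstein [2010]. If $N$ is a sum of independent centered variables $N_i$ and has variance $s^2>0$, then its Wasserstein-1 distance from $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_i\mathbb E|N_i|^3$. In particular, if all $|N_i|\le1$, then $N$ and $-N$ are within distance $2$.

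**Lemma 4.** *Suppose $\mu_a,\mu_b\ge\gamma$ and $|\mu_a-\mu_b|\le\delta$. Put $\theta_a=(\mu_a-\mu_b)/\mu_b$. If a probe starts at position $x\ge1$ and $D=\nu(x,x+3h]$, then*

$$|\mathbb E[\mathrm{score}]-\theta_a|\le C\delta\,(1/M+D/\eta).$$

*Proof.* Note that $h^{-1/2}\le\eta/M$, $1/h\le\delta/M^2$ and $\eta\le\min\{1,\delta/\eta\}$. Let $A_0$ be the hidden sum of the first block. By Chebyshev's inequality, the event $A_0<\gamma h/2$ has probability at most $C/h$. It contributes at most $CM/h\le C\delta/M$ to the error.

Now condition on $A_0\ge\gamma h/2$, and define

$$g(s)=\frac{f(x+A_0+s)-f(x+A_0)}{Y_0},\qquad \lambda=g'(0),\qquad G(s,s')=2g(s)-g(s+s').$$

Concavity gives $e^{-D}\le\lambda A_0\le1$, so $\lambda\le C/h$. It also shows that $g(s)-\lambda s$ is $\lambda D$-Lipschitz on $[0,2h]$.

Let $A,A'$ be the hidden sums of the remaining $a$-block and $b$-block, with means $\alpha,\alpha'$. Averaging over the two orders, the expected score is

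$$\tfrac12\,\mathbb E\big[\psi(G(A,A'))-\psi(G(A',A))\big].$$

Put $N=(A-\alpha)-(A'-\alpha')$, $z_+=G(\alpha,\alpha')$ and $z_-=G(\alpha',\alpha)$. Replacing the two arguments of $\psi$ by $z_++\lambda N$ and $z_--\lambda N$ changes the expectation by at most $C\lambda D\sqrt h\le C\delta D/\eta$. Replacing $-N$ by $N$ in the second changes it by at most $2\lambda\le C\delta/M$.

What remains is $\frac12[\Psi(z_+)-\Psi(z_-)]$, where $\Psi(z)=\mathbb E\psi(z+\lambda N)$. We have $|z_\pm|\le C(\delta+D)$. For $z$ between $z_-$ and $z_+$, Markov's inequality gives

$$0\le1-\Psi'(z)\le\frac{|z|+\lambda\mathbb E|N|}{M\eta}\le C(1/M+D/\eta).$$

Moreover, $\frac12(z_+-z_-)=g(\alpha)-g(\alpha')$. This has absolute value at most $C\delta$, and differs from $\lambda(\alpha-\alpha')=\theta_a\lambda\alpha'$ by at most $C\delta D$. Finally, $|\lambda\alpha'-1|\le D+C|A_0-\alpha'|/h$ and $\mathbb E|A_0-\alpha'|\le\sqrt h$. Adding the errors proves the lemma. □

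**Algorithm 1: Probe-BCAR.** Let $u=S/(M^4KL^2)\ge1$. The algorithm stops after round $T$.

- **Screening phase.** Put $h_0=\lceil ML\rceil$ and $J_0=\lceil3L\rceil+1$. Make $2J_0+1$ sweeps, each playing a block of $h_0$ pulls of every arm. An arm *passes* a sweep if its block earns at least $1/(4\sigma)$ times the largest block reward in that sweep. Activate the arms that pass more than $J_0$ sweeps, or all arms if there are none.
- **Elimination phases.** For $\delta=1,\frac12,\frac14,\dots$, set
$$\eta=\min\{\sqrt\delta,\delta\sqrt u\},\quad h=\Big\lceil \frac{M^2}{\eta^2}\Big\rceil,\quad m=\Big\lceil \frac{M^3L\eta^2}{\delta^2}\Big\rceil,\quad n=\Big\lceil\max\Big\{K,ML,\frac{ML}{m\eta}\Big\}\Big\rceil.$$
  1. Choose any active arm $b$. Form a list of $n$ slots of $3h$ rounds each. One slot probes each other active arm against $b$, and the remaining slots only pull $b$.
  2. Play $m$ *cycles*. Each plays the list after an independent, uniformly random cyclic rotation.
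  3. Let $\hat\theta_a$ be the average score of $a$, with $\hat\theta_b=0$. Deactivate $a$ if $\hat\theta_a<\max_{a'}\hat\theta_{a'}-\delta/4$, where the maximum is over active arms.

**Theorem 3.** *If $S\ge M^4K\log^2T$ and $\mu^*\ge1/\sigma$, then Probe-BCAR makes at most $S$ switches and has relative regret at most*

$$C\Big(\sqrt{K/T}+T^{-1/3}\sqrt{K/S}\Big)\log^{4/3}T.$$

*Proof.* **Switches.** Screening uses at most $CKL$ switches. An elimination phase uses at most $2Km\le4M^3KLu$ switches and lasts at least $\delta^{-2}$ rounds, so at most $3L$ phases begin. The total is at most $CS/M\le S$.

By Lemma 1 we may now assume that $f$ is tame.

**Screening.** By Hoeffding's inequality, with probability at least $1-T^{-2}$ every block's average value is within $\gamma$ of its mean. The position after the first sweep is then at least $1$. Call a later sweep *calm* if the slope falls by a factor of at most $2$ during it. At most $1+2L/\log2\le J_0$ sweeps are not calm.

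Suppose a calm sweep begins with slope $w$. Then $a^*$ earns at least $wh_0/(4\sigma)$, and no arm earns more than $wh_0$. So $a^*$ passes. Every passing arm has average value at least $1/(16\sigma^2)=2\gamma$, and hence mean at least $\gamma$. It follows that $a^*$ is activated and that all active means are at least $\gamma$.

**Elimination.** We show inductively that, at the start of phase $\delta$, arm $a^*$ is active and every active arm has $\mu^*-\mu_a\le\delta$. This holds for $\delta=1$. Consider a phase that ends by round $T$, and an active arm $a\ne b$.

Let cycle $i$ start at position $x_i$. Draw the hidden totals of its slots in advance. They are independent, lie in $[0,3h]$, and have means at least $3\gamma h$. The probe of $a$ starts at $x_i$ plus the totals of its $\tau$ cyclic predecessors, where $\tau$ is uniform on $\{0,\dots,n-1\}$. By Lemmas 2 and 4, its expected score given the history before the cycle differs from $\theta_a$ by at most

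$$C\delta\Big(\frac1M+\frac{\nu(x_i,x_i+3hn]}{n\eta}\Big).$$

Since $n\ge ML$, each cycle advances the position by at least $3\gamma hn/2$, except with probability $T^{-5}$. If all cycles do so, each point lies in at most $1+2/\gamma$ of the intervals $(x_i,x_i+3hn]$. The average conditional bias is then at most

$$C\delta\Big(\frac1M+\frac{L}{mn\eta}\Big)\le \frac{C\delta}M\le\frac\delta{16}.$$

By Azuma's inequality, $\hat\theta_a$ is within $\delta/16$ of the average conditional expectation, except with probability $2e^{-ML/512}$. Thus $|\hat\theta_a-\theta_a|\le\delta/8$ for all active arms. Arm $a^*$ survives, and every survivor has $\mu^*-\mu_a\le\mu_b\delta/2\le\delta/2$. For large $M$, a union bound makes the total failure probability at most $1/T$.

**Regret.** Now fix $M$. Screening costs at most $\min\{T,CKL^2\}\le CL\sqrt{KT}$ in value regret. Phase $\delta$ costs at most

$$3hmn\delta\le C\Big(\frac{KL^2}{\delta}+\frac{L\delta}{\eta^3}\Big)\le C\Big(\frac{KL^2}{\delta}+\frac{L}{u^{3/2}\delta^2}\Big).$$

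Put $\delta_0=L\sqrt{K/T}+(L/T)^{1/3}u^{-1/2}$. The phases with $\delta>\delta_0$ cost at most $CT\delta_0$, by summing the geometric series. The later phases cost at most $T\delta_0$. Substituting $u$ and applying Lemma 1 finishes the proof. □

## 5 Small-Budget Case

This section assumes a balanced instance and $S\ge K$, so that $q\ge1$. Write $\vartheta_a=\log\mu_a$ and $\Delta_a=\log(\mu^*/\mu_a)$. Then $\mu^*-\mu_a\le\Delta_a\le\log\sigma$.

**Key idea.** A single comparison is corrupted too often to justify permanent elimination. We keep every arm and stay on it for a random time, inversely proportional to its estimated gap. Curvature can only make the arm being left look better. This one-sided bias lets us minimize over window lengths without knowing the gap.

**Algorithm 2: Tour-BCAR.** Put $\Lambda=MK^4L^2$, $H=\lceil\Lambda R\rceil$ and $\omega_h=8\sigma\sqrt{L/h}$. Call an integer $h\ge1$ *admissible* if $h\le H$ and $\omega_h\le2$. Start on arm $1$, with all $\hat\Delta_a=0$. The algorithm stops after round $T$.

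- **Tour phases.** For $j=1,\dots,q$:
  1. Put $U_a=\epsilon_{j-1}+\hat\Delta_a$. List the current arm first and the others in nondecreasing order of $U_a$.
  2. In this order, pull each arm $a$ for $2H+\tau_a$ rounds. The $\tau_a$ are independent and uniform on $\{0,\dots,\lceil\Lambda R/U_a\rceil-1\}$.
  3. For each switch $a\to b$, let $Y_h^-$ and $Y_h^+$ be the total rewards of the $h$ rounds on either side of it. Define $\hat\vartheta$, up to a common additive constant, by
  $$\hat\vartheta_a-\hat\vartheta_b=\min_{h\text{ admissible}}\big\{\log(Y_h^-/Y_h^+)+\omega_h\big\}.$$
  4. Set $\hat\Delta_a=\min\{\log\sigma,\ \max_b\hat\vartheta_b-\hat\vartheta_a\}$.
- **Final phase.** Play an arm with $\hat\Delta_a=0$ until the end.

**Theorem 4.** *If $S\ge K$ and the instance is balanced, then Tour-BCAR makes at most $S$ switches and has relative regret at most*

$$CqK^5\,T^{-\beta_q}\log^2T.$$

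*Proof.* There are at most $q(K-1)+1\le S$ switches. By Lemma 1, assume that $f$ is tame. We may also assume $qK\Lambda R\le T$, since otherwise the bound is trivial. For the analysis, let the game continue until all tours end.

**Good event.** Require that the first $H$ values sum to at least $1$. Also require that every window used in step 3 has hidden sum within a factor $e^{\pm\omega_h/2}$ of $h$ times its arm's mean. There are at most $4T$ windows, and each is determined independently of its own values. By Hoeffding's inequality, each fails with probability at most $2T^{-8}$. For large $M$, the good event therefore fails with probability at most $T^{-4}$.

On the good event, a switch $a\to b$ at position $X$ satisfies, for every admissible $h$,

$$0\le(\hat\vartheta_a-\hat\vartheta_b)-(\vartheta_a-\vartheta_b)\le2\omega_h+\nu(X-h,X+h].\tag{4}$$

This holds because the ratio of the average slopes on the two windows lies between $1$ and $\exp\nu(X-h,X+h]$.

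**One tour.** In tour $j$, call the second arm the *pivot*. Choose the additive constant so that $\hat\vartheta$ is exact at the pivot. Every switch between the pivot and an arm $b$ leaves an arm $a$ with $U_a\le U_b$. This includes the case in which $b$ is first.

Since $\Delta_b+\epsilon_j\le1+\log\sigma$ and $\epsilon_j^{-2}\le R$, there is an admissible $h_b$ with

$$h_b\le \frac{CK^2L}{(\Delta_b+\epsilon_j)^2},\qquad 2K\omega_{h_b}\le\frac{\Delta_b+\epsilon_j}2.$$

Let $Q_b$ be the sum of $\nu(X-h_b,X+h_b]$ over the switches between the pivot and $b$. Put $\mathcal E_j=\epsilon_j+\sum_bQ_b$. Summing (4) gives $|\hat\vartheta_b-\vartheta_b|\le\Delta_b/2+\mathcal E_j$. Hence $\max_b\hat\vartheta_b$ is within $\mathcal E_j$ of $\log\mu^*$. After tour $j$, on the good event,

$$\tfrac12\Delta_a-2\mathcal E_j\le\hat\Delta_a\le\tfrac32\Delta_a+2\mathcal E_j.\tag{5}$$

With $\mathcal E_0=1+\log\sigma$, this also holds for $j=0$.

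**Expected error.** We prove $\mathbb E\mathcal E_j\le(2+\log\sigma)\epsilon_j$ by induction. The claim for $j-1$, together with (5), gives $\mathbb EU_b\le C(\Delta_b+\epsilon_{j-1})$ in tour $j$. Apply Lemma 2 to each $\tau_a$ with $B=1$, without conditioning on the good event. This yields

$$\mathbb EQ_b\le\frac{CKLh_b\,\mathbb EU_b}{\Lambda R}\le\frac{C}{MK}\cdot\frac{\Delta_b+\epsilon_{j-1}}{R(\Delta_b+\epsilon_j)^2}\le\frac{C}{MK}\Big(\frac1{R\epsilon_j}+\frac{\epsilon_{j-1}}{R\epsilon_j^2}\Big)\le\frac{C\epsilon_j}{MK},$$

where the last step uses (1). For large $M$, the induction closes.

**Regret.** Now fix $M$. On the good event, (5) gives $\Delta_a/U_a\le2+4\mathcal E_{j-1}/\epsilon_{j-1}$ in tour $j$. The visit to $a$ costs at most $2H+\Lambda R\Delta_a/U_a$, so each tour contributes at most $CK\Lambda R$ to the value regret. The final arm has $\Delta_a\le4\mathcal E_q$, so it contributes at most $CT\epsilon_q=CR$. The bad event contributes at most $1$. Lemma 1 completes the proof. □

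**Corollary 1.** *Fix $K$ and $\sigma$. Uniformly over $S\ge1$,*

$$\rho_{\rm bal}(S)=\tilde\Theta\big(T^{-1/2}+S^{-1/2}T^{-\beta_q}\big).$$

*In the parametric case, $\tilde\Theta(T^{1/3})$ switches are necessary and sufficient for relative regret $\tilde O(T^{-1/2})$.*

*Proof.* If $S<M^4KL^2$, then $S$ and $q$ are at most polylogarithmic. Theorems 2 and 4 give the first claim, with the trivial upper bound $1$ when $q=0$. Otherwise $q\ge L$, so $0<1/3-\beta_q\le3^{-q}\le1/L$, and Theorems 1 and 3 give it. Those two theorems also give the second claim. □

## 6 Related Work

**Bandits with Concave Aggregated Reward.** The model, its parametric case and the relative regret are due to Yu *et al.* [2024], who do not limit switches. Our hard instances belong to both of their cases. For fixed $K$, Theorem 3 attains their parametric rate, up to logarithms, with $T^{1/3}$ switches instead of order $T$.

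**The Stochastic MAB Problem with Switches.** For fixed $K$ and $S$, Simchi-Levi and Xu [2023] obtain average regret $\tilde\Theta(T^{-(2^q-1)/(2^{q+1}-1)})$, building on batched bandits [Perchet *et al.*, 2016]. The index $q$, the use of tours and the covering argument in Theorem 2 come from their work. An unknown $f$ replaces the base $2$ in their exponent by $3$.

**The Adversarial MAB Problem with Switches.** Hiding arm differences in a random walk, so that only switches reveal information, is an idea of Cesa-Bianchi *et al.* [2013] and Dekel *et al.* [2014]. Lemma 3 carries it to a monotone walk indexed by cumulative reward. Altschuler and Talwar [2018] show that the adversarial average regret with $S\le T$ switches is $\tilde\Theta(\min\{1,\sqrt{K/S}\})$. Our switching term is smaller by a factor $T^{1/3}$ when $S\ge K$. Gan [2026] determines the exact order of regret under unit switching costs. His algorithm also uses random switch times and observations near them.

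**Bandits with a Common Confounder.** Lykouris *et al.* [2020] study a common multiplicative scaling. Krishnamurthy *et al.* [2018] cancel a common additive term by randomizing actions. Neither limits switches. Our random block order is in the same spirit, and the window selection in Tour-BCAR is a one-sided version of the method of Lepski [1991].

## 7 Conclusion

An unknown concave function raises the number of switches needed for near-optimal regret from $O(\log\log T)$ to $\tilde\Theta(T^{1/3})$, when $K$ is fixed and the best mean is bounded below. We have matched the trade-off up to logarithmic factors in two regimes: all $K\le T$ with $S\ge CK\log^2T$, and all budgets for fixed $K$ on balanced instances. We have not determined the exact logarithmic factors or the dependence on $\sigma$. For budgets below $CK\log^2T$, the sharp dependence on $K$ and the effect of arms with vanishing means also remain open.
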